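# Near-Minimax Identification of Stable Nonlinear Output-Error Systems in Polynomial Time by Replayed Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider identification of a bounded single-input single-output nonlinear system with $n$ hidden states from one record of length $N$ with sub-Gaussian output noise. The system is assumed to forget its initial state exponentially and to have a response of Hölder smoothness $s$. Accuracy is the mean square simulation error under an iid test input. We give an open-loop experiment, which replays random input segments, and a polynomial time estimator. Without process noise, the error is $N^{-2s/(2s+n+1)}$ up to a power of $\log N$, and no experiment or estimator achieves a better exponent. For $s\le1$, the order, the smoothness and the forgetting rate need not be known. For $s>1$, upper bounds on $n$ and $s$ are needed and determine the degree of the polynomial. With iid process noise, the mean response is identified with $2n$ in place of $n$; this exponent is not claimed to be optimal. With a uniform white noise input instead, any polynomial rate in polynomial time would refute a subexponential hardness assumption on noisy parities.**

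***Index Terms*—Computational complexity, experiment design, minimax rate, nonlinear system identification, output error.**

## I. Introduction

A stable linear system can be identified efficiently from input-output data with no knowledge of its internal structure. Whether the same is true of stable nonlinear systems is a basic question. Bai, Tempo and Liu [4] described the obstacle: fixed expansions need too many terms, and tunable ones lead to nonconvex optimization. They proposed to replace structural information by exponential input-to-output stability, and analyzed a kernel estimator under this condition. Their model has a known order and a measured regressor, although their last example is a state-space system with a noisy output.

The available theory depends on whether the regressor is measured. If it is, identification is a regression problem, for which general consistency results [23] and optimal rates [24] are known. If the state is hidden, the obstacle remains. One may truncate the memory [7], but accuracy $\varepsilon$ requires of order $\log(1/\varepsilon)$ lags, and the usual bounds for a kernel estimator then ask for $\exp(c\log^2(1/\varepsilon))$ samples. One may instead minimize the simulation error over state-space models, but this problem is nonconvex [19]. Convex spectral filtering methods apply to nonlinear systems, with prediction guarantees that rest on an observer analysis; see [12].

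Another line of work represents a state by the future responses that it produces, as in the algorithms of Ho and Kalman [14] and Angluin [2]. It includes spectral learning of bilinear recurrent models [16]. Two results are closest to ours. Gopalan, Klivans and Meka [13] use noiseless queries to learn Boolean functions whose restrictions by prefixes have a small cover. Liu and Moitra [17], improving on [15], use adaptive conditional queries to learn sequence distributions of exactly low rank. We borrow the use of random prefixes from these works. They give polynomial bounds, but do not address optimal nonparametric rates.

In this paper, we show that a suitable input removes the obstacle. For stable systems of smoothness $s$ with $n$ hidden states and no process noise, one open-loop experiment and polynomial computation give the minimax simulation error for iid test inputs, up to logarithms. The rate is that of a static function of $n+1$ measured variables. No observability, controllability or density condition is imposed. For $s>1$, the running time depends on upper bounds for $n$ and $s$. With process noise we obtain a slower polynomial rate.

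A single low rank approximation leads, in our analysis, to the dimension $2n+1$. To reach $n+1$, we use many small subspaces, which correspond to local charts of the hidden state space. The algorithm never identifies the charts, and the error grows only by a factor close to one at each lag.

Section II states the assumptions and proves supporting lemmas. Section III gives the method and its analysis. Section IV uses examples to prove the matching lower bound and the conditional hardness of white noise experiments. Section V lists open issues.

## II. Preliminaries

Consider the system

$$x(k+1)=f(x(k),u(k),w(k)),\qquad y(k)=h(x(k),u(k),w(k))+v(k),\tag{1}$$

for $k=1,\dots,N$. The state stays in a Borel set $X\subset[0,1]^n$, equipped with the maximum norm, and $x(1)$ is unknown. We normalize $u(k)\in[0,1]$ and $|h|\le1$. The maps $f,h$ are measurable and unknown. The process noise $w$ and the output noise $v$ are independent iid sequences, and $\mathbf E e^{\theta v(k)}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$.

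Let $\Gamma$ be the supremum of the distance between two state trajectories that differ only through their process noise. Thus $\Gamma=0$ for an output-error system, in which $w$ is absent.

Write $\psi_t(x;z;\mathbf w)$ for the value of $h$ at time $t$ when $x(1)=x$, the inputs are $z=(z_1,\dots,z_t)$ and the process noise is $\mathbf w$.

*Assumption II.1:* There are $M\ge1$, $0<\lambda<1$ and $s>0$ such that, with $r=\lceil s\rceil-1$, the following hold for all $t\ge1$, $z$ and $\mathbf w$.

1) $|\psi_t(x;z;\mathbf w)-\psi_t(x';z;\mathbf w)|\le M\lambda^t$ for all $x,x'\in X$.

2) The partial derivatives of $(x,z_1)\mapsto\psi_t(x;z;\mathbf w)$ up to order $r$ are bounded by $M$. Those of order $r$ are Hölder with exponent $s-r$ and constant $M$. If $s>1$, then $X$ is convex with nonempty interior.

The assumption follows from familiar conditions on $f$ and $h$.

*Lemma II.1:* Let $f,h$ be Lipschitz in $(x,u)$, uniformly in $w$.

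a) Condition 1) implies condition 2) for some $s>0$ and a possibly larger $M$.

b) Suppose that solutions with the same input and noise satisfy $|x(k+t)-x'(k+t)|\le M_0\lambda^t|x(k)-x'(k)|$. Then Assumption II.1 holds with $s=1$. It holds with an integer $s>1$ if, in addition, $X$ is convex with nonempty interior and $f,h$ have continuous, uniformly bounded derivatives in $(x,u)$ up to order $s$.

*Proof:* a) Let $L>1$ be a Lipschitz constant. A change of size $\delta$ in $(x,z_1)$ changes $\psi_t$ by at most

$$\min\{L^t\delta,\,2M\lambda^{t-1}\}\le(L^t\delta)^s(2M\lambda^{t-1})^{1-s}.$$

Choose $s\in(0,1)$ with $L^s\lambda^{1-s}=1$.

b) The case $s=1$ is immediate. Let $\varphi_t$ be the $t$-step state map for fixed input and noise. Products of $i$ consecutive Jacobians $f_x$ have norm at most $M_0\lambda^i$. Let $j\ge2$, and suppose $D^i\varphi_t=O(\lambda^t)$ for $1\le i<j$. The chain rule gives $D^j\varphi_{t+1}=f_xD^j\varphi_t+O(\lambda^{2t})$, because each remaining term contains at least two lower derivatives of $\varphi_t$. Hence

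$$D^j\varphi_t=O\Big(\sum_{i<t}\lambda^{t-1-i}\lambda^{2i}\Big)=O(\lambda^t).$$

Compose with $f$ at the first step and with $h$ at the last. □

A *past* is a left-infinite input sequence $p$, and a *word* is a finite input sequence. Juxtaposition denotes concatenation. By condition 1), the output produced by the last $j$ symbols of $p$ is within $M\lambda^j$ of a limit $\psi(p;\mathbf w)$, whatever the initial state. The object to be identified is the mean response

$$F(p)=\mathbf E\,\psi(p;\mathbf w).$$

Without process noise, this is the input-output map itself. If $p$ and $p'$ share their last $j$ symbols, then $|F(p)-F(p')|\le M\lambda^j$.

The user chooses a test distribution $\nu$ on $[0,1]$ with infinite support. The error of an estimate $\hat F$ is

$$\operatorname{Err}(\hat F)=\mathbf E\int(\hat F-F)^2\,d\nu^\infty .$$

This is a simulation error, since $\hat F$ receives no outputs during the test.

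Norms of functions are $L^2$ norms for the appropriate power of $\nu$. We write $\|\cdot\|_m$ for the empirical $L^2$ norm on $m$ sample points, and $[\cdot]$ for truncation to $[-1,1]$. Constants $C$ may depend on $M,\lambda,s,\sigma,n$ and on an integer $d$ introduced in Section III.

The idea of the method is that a past $p$ affects the future only through the function

$$F_p^t(z)=F(pz),\qquad z\in[0,1]^t .$$

This function has many variables, but the family $\{F_p^t\}_p$ is small. Moreover, $F_p^{t+1}(az)=F_{pa}^t(z)$, so the family can be learned by induction on $t$.

Call the system *$(R,D,\kappa)$-compressible*, for integers $R,D\ge1$, if for each $t\ge1$ there are $R$ subspaces of $L^2(\nu^t)$, of dimension at most $D$, such that every $F_p^t$ is within $\kappa$ of one of them.

*Lemma II.2:* Let Assumption II.1 hold and put $D_0=\binom{n+r}{n}$. For each integer $q\ge1$, the system is both $(q^n,D_0,C(q^{-1}+\Gamma)^s)$-compressible and $(1,D_0q^n,Cq^{-s})$-compressible.

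*Proof:* Divide $[0,1]^n$ into $q^n$ equal cubes, and choose $x_c\in X$ in each cube that meets $X$. Let $V_c$ be spanned by the functions $\mathbf E\,\partial_x^\alpha\psi_t(x_c;\cdot\,;\mathbf w)$, $|\alpha|\le r$. By Taylor's theorem, $G_x=\mathbf E\,\psi_t(x;\cdot\,;\mathbf w)$ is within $C|x-x_c|^s$ of $V_c$.

Let $\xi_j$ be the random state reached from a fixed state under the last $j$ symbols of $p$. Then $F_p^t$ is the uniform limit of $\mathbf E\,G_{\xi_j}$. For each $j$, all values of $\xi_j$ are within $q^{-1}+\Gamma$ of a single $x_c$. Distance to a subspace is convex and continuous, so the first claim follows. For the second, use the subspace $\sum_cV_c$. □

For an integer $A\ge1$, let $a_1,\dots,a_A\in[0,1]$ and $\omega_1,\dots,\omega_A$ be the nodes and weights of Gaussian quadrature for $\nu$. The weights are positive and sum to one, and the rule is exact up to degree $2A-1$. Let $L_j$ be the Lagrange polynomials of the nodes. The next argument is due to Erdős and Turán [11].

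*Lemma II.3:* Under Assumption II.1, for all $p$, $t\ge0$ and $g_1,\dots,g_A\in L^2(\nu^t)$,

$$\Big\|F_p^{t+1}-\sum_jL_j\otimes g_j\Big\|\le CA^{-s}+\Big(\sum_j\omega_j\|g_j-F^t_{pa_j}\|^2\Big)^{1/2},$$

where $C$ depends only on $M$ and $s$.

*Proof:* Exactness gives $\int L_iL_j\,d\nu=\omega_j\delta_{ij}$. It therefore suffices to treat $g_j=F^t_{pa_j}$. For fixed $z$, the function $a\mapsto F(paz)$ is a uniform limit of averages of functions in the Hölder ball of condition 2). By Jackson's theorem, it is uniformly within $CA^{-s}$ of a polynomial of degree less than $A$. Interpolation reproduces this polynomial. By orthogonality, the interpolant of the remainder has $L^2(\nu)$ norm at most $CA^{-s}$. □

We also need a regression bound whose leading constant is exactly one.

*Lemma II.4:* Let $N\ge3$ and $m\le N$. Let $(z_i,Y_i)$, $i\le m$, be iid with $Y_i=G(z_i)+e_i$, $|G|\le1$ and $\mathbf E[e^{\theta e_i}\mid z_i]\le e^{(\sigma^2+2)\theta^2/2}$. Fix a set $\mathcal D$ of at most $N$ functions, a function $g^*$ and an integer $K\ge1$. With probability at least $1-N^{-3}$, the inequality

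$$\|Y-g\|_m^2\le\|Y-g^*\|_m^2+b^2\tag{2}$$

implies

$$\|[g]-G\|\le\|g^*-G\|_m+b+C\sqrt{K\log N/m},\tag{3}$$

simultaneously for all $b\ge0$ and all linear combinations $g$ of at most $K$ members of $\mathcal D$. Here $C$ depends only on $\sigma$.

*Proof:* Put $\delta=C'\sqrt{K\log N/m}$ with $C'$ large. Each $g-g^*$ belongs to one of $N^K$ spaces of dimension at most $K+1$. Taking $1/2$-nets of their empirical unit spheres shows that

$$|\langle e,g-g^*\rangle_m|\le\delta\|g-g^*\|_m\quad\text{for all }g,$$

except with probability at most $N^K5^{K+1}e^{-m\delta^2/(8\sigma^2+16)}$. Put $\alpha=\|g-G\|_m$ and $\alpha_*=\|g^*-G\|_m$. Then (2) gives $\alpha^2\le\alpha_*^2+b^2+2\delta(\alpha+\alpha_*)$, whence $\alpha\le\alpha_*+b+2\delta$.

Vapnik's relative deviation inequality [3] states the following. If a class of sets has at most $\mathsf S$ traces on any $2m$ points, then $P(B)\le P_m(B)+\delta\sqrt{P(B)}$ for all its members, except with probability at most $4\mathsf Se^{-m\delta^2/4}$.

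Apply it to the sets $\{|g-G|>\theta\}$. Each is a union of two positivity sets from one of $N^K$ function spaces of dimension at most $K+2$. Sauer's lemma gives $\mathsf S\le N^K(2m+1)^{2K+4}$. Integrate against $2\theta\,d\theta$ over $[0,2]$ and use Cauchy–Schwarz. For $\chi=\|\min(|g-G|,2)\|$ this yields $\chi^2\le\alpha^2+2\delta\chi$. Hence $\|[g]-G\|\le\chi\le\alpha+2\delta$. For large $C'$, the two exceptional probabilities sum to at most $N^{-3}$. □

Finally, let $\mathcal D=\{g_i\}$ be a finite set of vectors of norm at most one in a Euclidean space. *Pivoting* starts from $\{0\}$ and repeatedly adjoins the member farthest from the current span. *Forward regression* [9] repeatedly adjoins the member that most reduces the least squares residual of a vector $Y$. Both stop if the span contains $\mathcal D$. The following bounds adapt arguments of [10] and [5], respectively.

*Lemma II.5:* Let $N\ge3$ and $D\ge1$.

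a) Let $U$ be the span after $K$ pivoting steps, where $3D\log N\le K\le N$. For any subspace $V$ of dimension at most $D$,

$$\max_i\operatorname{dist}^2(g_i,U)\le\frac1N+\frac5K\sum_{j\text{ pivot}}\operatorname{dist}^2(g_j,V).$$

b) Let $\hat g$ be the fit after $K$ forward steps from any subspace $U$. For any $g^*=\sum_i\beta_ig_i$,

$$\|Y-\hat g\|^2\le\|Y-g^*\|^2+\frac{4B^2}K,\qquad B=\sum_i|\beta_i|\operatorname{dist}(g_i,U).$$

*Proof:* a) Denote the maximum by $\theta$ and the sum by $Q$, and suppose $\theta>1/N$. The Gram determinant of the pivots is at least $\theta^K$. The $D$ largest eigenvalues of the Gram matrix are each at most $K$, and the others sum to at most $Q$. Thus

$$\theta^K\le K^D\big(Q/(K-D)\big)^{K-D}.$$

Since $K/\theta\le N^2$, it follows that $\theta\le N^{2D/(K-D)}Q/(K-D)\le5Q/K$.

b) Let $e$ be the residual after $j$ steps, and let the next step reduce $\|e\|^2$ by $\gamma^2$. Then $|\langle e,g_i\rangle|\le\gamma\operatorname{dist}(g_i,U)$ for all $i$. Consequently,

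$$\|e\|^2=\langle e,Y-g^*\rangle+\langle e,g^*\rangle\le\tfrac12\|e\|^2+\tfrac12\|Y-g^*\|^2+\gamma B.$$

The excess $E_j=\|e\|^2-\|Y-g^*\|^2$ is therefore at most $2\gamma B$, which settles the case $B=0$. Otherwise, while the excess stays positive, $E_{j+1}\le E_j-E_j^2/(4B^2)$. Hence $1/E_{j+1}\ge1/E_j+1/(4B^2)$. □

## III. The Replay Method and Its Convergence Analysis

The method has one parameter, an integer $d\ge0$ called the search depth. Let $H=\lceil(\log_2N)^2\rceil$, and let $S$ be the largest power of two with $4H^4S\le N$. If no such $S\ge1$ exists, put $\hat F=0$.

We make a separate *pass* for each pair $A,K\in\{1,2,4,\dots,S\}$. In a pass, put $J=\log_2(S/A)$. Let $\mu$ be the law of a past whose symbols are iid and equal to $a_j$ with probability $\omega_j$.

*The experiment.* For each stage $t=1,\dots,H$ and level $l=0,\dots,J$, draw $2^l$ independent pasts from $\mu$, called *anchors*. Only their last $H$ symbols are generated. For each anchor $p$ and node $a_j$, make $m=2^{J-l}$ runs as follows.

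- Apply the last $H$ symbols of $p$, then $a_j$, then a fresh word $z\sim\nu^{t-1}$.
- Record the last output, plus an independent dither uniform on $[-1/N,1/N]$, as $Y$.

The runs follow one another without resetting the system.

*The estimator.* Start with the dictionary $\mathcal D_0=\{1\}$. For an anchor $p$ of stage $t$ and level $l$, compute a function $\hat g_j$ for each node $a_j$ in two steps.

1) Add $N-m$ independent simulated words from $\nu^{t-1}$ to the $m$ recorded words. Select $K$ pivots from $\mathcal D_{t-1}$ in the norm $\|\cdot\|_N$. This step uses no new outputs.

2) For each *seed*, meaning a set of at most $d$ members of $\mathcal D_{t-1}$, start from the span of the seed and the pivots. Make $K$ steps of forward regression on the $m$ records. Let $\hat g_j$ be the fit with the smallest residual.

Ties are broken in a fixed order. Define

$$g_p(az)=\Big[\sum_{j=1}^AL_j(a)\,[\hat g_j(z)]\Big]$$

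and put $2^{-l/2}g_p$ into $\mathcal D_t$. Then $|\mathcal D_t|<2^{J+1}\le N$.

The pass returns $g_p$ for the single level zero anchor of stage $H$, regarded as a function of the last $H$ inputs. Finally, make $S$ validation runs with fresh words from $\nu^{2H}$, recorded in the same way. Let $\hat F$ be the returned function with the smallest squared validation error.

There are at most $H$ passes, each with at most $H^2S$ runs of length at most $2H$. The whole input thus has length at most $N$, and it can be generated in advance.

We count arithmetic operations and comparisons, taking the quadrature rules and random draws as given. There are at most $N$ regressions. Evaluating a dictionary on one word costs $O(N^2)$. Pivoting, and forward regression from one seed, each cost $O(N^3)$. The total is $O(N^{d+4})$.

*Theorem III.1:* Let Assumption II.1 hold. Suppose the system is $(R,D,\kappa)$-compressible, with $D\le d$ or $R=1$. Then, for all $N\ge3$ and every integer $A\ge1$,

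$$\operatorname{Err}(\hat F)\le C(\log N)^{32}\Big(\kappa^2+A^{-2s}+\frac{ARD^2}N\Big),$$

where $C$ depends only on $M,\lambda,s,\sigma$ and $d$.

*Proof:* Since the error is at most $4$, we may assume that $N$ is large, $A$ is a power of two and $H^{16}ARD^2\le N$. Let $K$ be the power of two in $[H^6D,2H^6D)$. Then $A,K\le S$, and we analyze the corresponding pass. Put

$$\Lambda=H^3,\qquad\gamma=\Lambda2^{-J},\qquad\delta=C_1\sqrt{K2^{-J}\log N},\qquad\Delta=A^{-s}+\kappa+\delta\sqrt{\Lambda RD}.$$

Choose $C_1\ge1$ so that the last term of (3), for fits with $2K+d$ terms and $m=2^{J-l}$, is at most $2^{l/2}\delta$.

*Step 1: Independent runs.* Extend the process noise of each run to the left by a fresh independent sequence. Replace the value of $h$ in its record by $\psi(pa_jz;\mathbf w)$. Treat validation runs similarly, extending their words by iid symbols from $\nu$.

Each record moves by at most $M\lambda^H$. Conditionally on everything except the dithers, the original and modified records are therefore within $N^2M\lambda^H/2\le C/N$ in total variation. We may work with the modified records at a cost of $C/N$ in the error. Given the inputs, they are independent, have mean $F$, and satisfy the noise condition of Lemma II.4.

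For an anchor $p$ of stage $t$ and level $l$, put

$$\zeta=\big(\|g_p-F_p^t\|-2^{l/2}\delta\big)_+\le2 .$$

Given the earlier stages and the anchor, the second moment of $\zeta$ is a function of $l$ and $p$. Let $\rho_t(p)^2$ be its maximum over $l$, and put $\epsilon_t^2=\mathbf E\int\rho_t^2\,d\mu$. We will prove

$$\epsilon_1\le C\Delta,\qquad\epsilon_{t+1}\le(1+2/H)\epsilon_t+C\Delta.\tag{4}$$

*Step 2: Anchors that represent all pasts.* Fix $1\le t<H$, and let $V_1,\dots,V_R$ be the subspaces given by compressibility. Partition the pasts into sets $P_c$ according to the subspace nearest to $F_p^t$. For $p\in P_c$, let $\Phi(p)$ be the projection of $F_p^t$ on $V_c$. Define, on $V_c$,

$$\Sigma_c=\int_{P_c}\Phi\otimes\Phi\,d\mu,\qquad\tau(p)=\langle\Phi(p),(\Sigma_c+\gamma I)^{-1}\Phi(p)\rangle .$$

Then $\tau\le1/\gamma$ and $\int_{P_c}\tau\,d\mu\le D$.

The function $\tau$ is a ridge leverage score [1]. It is unknown, but the levels already contain a sample drawn according to it. Let $l(p)$ be the least $l\ge0$ with $2^l\ge\Lambda\tau(p)$. Then $l(p)\le J$ and $2^{l(p)}\le1+2\Lambda\tau(p)$. Call an anchor $p_i$ of stage $t$ and level $l_i$ *active* if $l_i=l(p_i)$. Since level $l$ has $2^l$ anchors, every integrable $\varphi$ satisfies

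$$\mathbf E\sum_{i\text{ active}}2^{-l_i}\varphi(p_i)=\int\varphi\,d\mu .\tag{5}$$

Let $I_c$ index the active anchors in $P_c$. By (5), $\mathbf E|I_c|\le3\Lambda D$. Put

$$\phi_i=2^{-l_i/2}\Phi(p_i),\qquad\hat\Sigma_c=\gamma I+\sum_{i\in I_c}\phi_i\otimes\phi_i .$$

We use the matrix Chernoff inequality [20]. Suppose independent positive semidefinite matrices of order at most $D$ have norms at most $1/\Lambda$, and their sum has mean $I$. Then the least eigenvalue of the sum is below $1-\eta$ with probability at most $De^{-\eta^2\Lambda/2}$.

This applies to $\hat\Sigma_c$ after conjugation by $(\Sigma_c+\gamma I)^{-1/2}$, once its deterministic term is split into small pieces. Take $\eta=1/H$, and use the scalar Chernoff bound $\Pr\{|I_c|>18\Lambda D\}\le2^{-18\Lambda D}$. Since $RD\le N$, there is an event $\mathcal G$ of probability at least $1-N^{-2}$ on which

$$\hat\Sigma_c\succeq(1-1/H)\Sigma_c,\qquad|I_c|\le18\Lambda D\qquad\text{for all }c.$$

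*Step 3: Approximation by the dictionary.* For $p\in P_c$ and $i\in I_c$, put $\beta_i(p)=\langle\phi_i,\hat\Sigma_c^{-1}\Phi(p)\rangle$. Let $T$ map a coefficient vector $\beta$ to $\sum_{i\in I_c}\beta_i\phi_i$. Then $\hat\Sigma_c=\gamma I+TT^*$, so on $\mathcal G$,

$$\int_{P_c}\beta\beta^\top d\mu=T^*\hat\Sigma_c^{-1}\Sigma_c\hat\Sigma_c^{-1}T\preceq\frac{T^*\hat\Sigma_c^{-1}T}{1-1/H}\preceq\frac I{1-1/H}.\tag{6}$$

The matrix on the left has rank at most $D$. Also $\Phi-T\beta=\gamma\hat\Sigma_c^{-1}\Phi$. Hence

$$\int_{P_c}|\beta|_2^2\,d\mu\le2D,\qquad\int_{P_c}\|\Phi-T\beta\|^2d\mu\le2\gamma^2\operatorname{tr}\hat\Sigma_c^{-1}\le2\gamma D.\tag{7}$$

Let $\tilde g_i=2^{-l_i/2}g_{p_i}$ be the members of $\mathcal D_t$, and put $e_i=\tilde g_i-\phi_i$. Then $\|e_i\|\le2^{-l_i/2}(\zeta_i+\kappa)+\delta$. The anchors are independent of the earlier stages. By (5) and Minkowski's inequality, $\mathcal E=\sum_{i\text{ active}}\|e_i\|^2$ satisfies

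$$(\mathbf E\,\mathcal E)^{1/2}\le\epsilon_t+\kappa+\delta\sqrt{3\Lambda RD}\le\epsilon_t+2\Delta.\tag{8}$$

Define $g_p^*=\sum_{i\in I_c}\beta_i(p)\tilde g_i$. Its error is

$$g_p^*-F_p^t=\sum_{i\in I_c}\beta_ie_i+(T\beta-\Phi)+(\Phi-F_p^t).$$

By (6), the squared norm of the first term has integral at most $\mathcal E/(1-1/H)$. Using (7), (8) and $\gamma\le\Lambda\delta^2$, we obtain

$$\Big(\mathbf E\,1_{\mathcal G}\int\|g_p^*-F_p^t\|^2d\mu\Big)^{1/2}\le(1+1/H)\epsilon_t+C\Delta.\tag{9}$$

*Step 4: The greedy fit competes with $g_p^*$.* Fix stages $1,\dots,t$ in $\mathcal G$. Consider a regression of stage $t+1$ with target $F_p^t$, where $p\in P_c$. Write $\mathbf E'$ for expectation over its $N$ words. By Lemma II.5 b) and Cauchy–Schwarz, its fit satisfies (2) with $g^*=g_p^*$ and

$$b^2=\frac4K|\beta(p)|_2^2\sum_{i\in I_c}\operatorname{dist}_m^2(\tilde g_i,U),\tag{10}$$

where $U$ is the starting space of any seed. We claim that, for a suitable seed, $\mathbf E'b^2\le\bar b(p)^2$, where $\bar b$ does not depend on $m$ and

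$$\mathbf E\,1_{\mathcal G}\int\bar b^2\,d\mu\le CH^{-3}(\epsilon_t+2\Delta)^2\le H^{-2}(\epsilon_t+2\Delta)^2.\tag{11}$$

Suppose first that $D\le d$. Among $\{\phi_i:i\in I_c\}$, choose a basis of their span with maximal volume. This is a barycentric spanner, as in [17]. Take the corresponding $\tilde g_j$ as the seed. By Cramer's rule, each other $\phi_i$ equals $\sum_jc_j\phi_j$ with $|c_j|\le1$. Then $\tilde g_i-\sum_jc_j\tilde g_j=e_i-\sum_jc_je_j$, so

$$\mathbf E'\operatorname{dist}_m^2(\tilde g_i,U)\le(D+1)\sum_{j\in I_c}\|e_j\|^2 .$$

Insert this in (10) to define $\bar b$. By (7),

$$\int\bar b^2d\mu\le\frac{144\Lambda D^2(D+1)}K\,\mathcal E\le CH^{-3}\mathcal E,$$

and (8) gives (11).

Now suppose that $R=1$, and take the empty seed. The pivots depend on the $N$ words only through their unordered collection. Given this collection, the $m$ recorded words form a uniform subsample. Therefore Lemma II.5 a), with $V=V_1$, gives

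$$\mathbf E'\operatorname{dist}_m^2(\tilde g_i,U)\le\mathbf E'\operatorname{dist}_N^2(\tilde g_i,U)\le\frac1N+\frac5K\,\mathbf E'\sum_{j\text{ pivot}}\|e_j\|_N^2.\tag{12}$$

Put

$$\Xi=\max_j\big(\|g_{p_j}-F^t_{p_j}\|_N^2-2\|g_{p_j}-F^t_{p_j}\|^2\big)_+ .$$

Any random variable $Z\in[0,4]$ satisfies $\mathbf Ee^{Z/4}\le e^{\mathbf EZ/2}$. Hence $\mathbf E'e^{N\Xi/4}\le N+1$, and so $\mathbf E'\Xi\le C\delta^2$. The triangle inequality gives

$$\sum_{j\text{ pivot}}\|e_j\|_N^2\le K(8\delta^2+2\Xi)+\sum_j2^{-l_j}\big(8\zeta_j^2+2\|F_{p_j}^t-\Phi(p_j)\|_N^2\big),$$

where the last sum is over all anchors of stage $t$. Thus (12) is at most $C\Theta$, where

$$\Theta=\delta^2+\frac1K\sum_j2^{-l_j}(\zeta_j^2+\kappa^2),\qquad\mathbf E\,\Theta\le\delta^2+\frac HK(\epsilon_t^2+\kappa^2).$$

Take $\bar b^2=C|\beta|_2^2\Lambda D\Theta/K$. By (7), its integral is at most $CH^{-3}D\Theta$. Since $DH\le K$ and $D\delta^2+\kappa^2\le\Delta^2$, (11) follows.

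*Step 5: The recursion.* Fix stages $1,\dots,t$ in $\mathcal G$ and an anchor $p$ of stage $t+1$. With probability at least $1-N^{-2}$, Lemma II.4 holds for all its $A$ regressions. Truncation cannot increase the error, so Lemma II.3 then gives

$$\zeta\le CA^{-s}+\Big(\sum_j\omega_j\big(\|g^*_{pa_j}-F^t_{pa_j}\|_m+b_j\big)^2\Big)^{1/2},$$

where $b_j$ is defined by (10) for the $j$th regression. Taking second moments, we find

$$\rho_{t+1}(p)\le CA^{-s}+\frac2N+\Big(\sum_j\omega_j\|g^*_{pa_j}-F^t_{pa_j}\|^2\Big)^{1/2}+\Big(\sum_j\omega_j\bar b(pa_j)^2\Big)^{1/2}.$$

Outside $\mathcal G$ we have $\rho_{t+1}\le2$. If $p\sim\mu$ and $j$ is drawn with probabilities $\omega_j$, then $pa_j\sim\mu$. Hence (9) and (11) give the second inequality in (4). At stage one, the targets are constants. The same argument applies with $g^*$ equal to the target and $b=0$, which gives the first.

It follows that $\epsilon_H\le CH\Delta$. The function returned by this pass has root mean square error at most $\epsilon_H+\delta+M\lambda^H$. By Lemma II.4, applied to the returned functions with one term and $b=0$, validation adds at most $C\sqrt{\log N/S}\le C\delta$. Finally, $S>N/(8H^4)$ gives

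$$H^2\delta^2\Lambda RD\le CH^{16}ARD^2/N,$$

which proves the theorem. □

The main result follows.

*Theorem III.2:* Let system (1) satisfy Assumption II.1, and let $N\ge3$. The replay method uses one open-loop record of length at most $N$ and $O(N^{d+4})$ operations, and it has the following errors.

1) Suppose there is no process noise or, more generally, $\Gamma\le N^{-1/(2s+n+1)}$. If $d\ge\binom{n+\lceil s\rceil-1}{n}$, then

$$\operatorname{Err}(\hat F)\le C(\log N)^{32}N^{-\frac{2s}{2s+n+1}}.$$

2) For any $\Gamma$ and any $d\ge0$,

$$\operatorname{Err}(\hat F)\le C(\log N)^{32}N^{-\frac{2s}{2s+2n+1}}.$$

*Proof:* Apply Theorem III.1 with $A=q$ to the two statements of Lemma II.2. Choose $q=\lceil N^{1/(2s+n+1)}\rceil$ for the first and $q=\lceil N^{1/(2s+2n+1)}\rceil$ for the second. □

Three consequences are worth noting.

1) For $s\le1$, the depth $d=1$ suffices for every $n$. One algorithm with $O(N^5)$ operations then attains the first bound without knowing $n,s,M,\lambda$ or $\sigma$.

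2) If Lemma II.1 b) applies for every $s$, then $d=0$ gives error $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$, even with process noise.

3) The method tolerates undermodeling. Suppose the true system satisfies Assumption II.1, and $F$ is uniformly within $\kappa_0$ of the response of an $n'$-state output-error system that satisfies it with the same constants. The compressibility error of the smaller system then increases by at most $\kappa_0$. Part 1) therefore holds with $n'$ in place of $n$ and an additional term $C(\log N)^{32}\kappa_0^2$.

## IV. Examples

We give three analytical examples. The first relates the result to [4]. The second shows that the exponent in part 1) of Theorem III.2 is optimal. The third explains why the input has to be designed.

*Example 1:* Consider the model of [4],

$$y_0(k)=f_0\big(y_0(k-1),\dots,y_0(k-n_0),u(k-1),\dots,u(k-n_0)\big)+w(k),$$

with bounded $w$ and locally Lipschitz $f_0$. Take the regressor as the state. The stability assumption of [4] makes the reachable set bounded. It also gives condition 1), since two regressors driven by the same input have the same input entries after $n_0$ steps.

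After rescaling, Lemma II.1 a) applies. Theorem III.2 therefore gives a polynomial rate for the mean response. This holds when $n_0$ is unknown, no densities exist, and only $y_0+v$ is measured. The conclusion concerns $F$ rather than $f_0$.

*Example 2:* Let the state be the shift register $x(k)=(u(k-1),\dots,u(k-n))$. Then $h$ is a function of $n+1$ freely chosen variables, and the classical lower bound for regression with a chosen design [8] applies. We include its proof.

*Theorem IV.1:* Fix $n,s,M,\lambda$. Let $\nu$ be uniform and let $v$ be Gaussian with variance $\sigma^2>0$. There is $c>0$ with the following property. For every experiment of length $N$, with or without feedback, and every estimator, some output-error system satisfying Assumption II.1 has

$$\operatorname{Err}(\hat F)\ge cN^{-2s/(2s+n+1)}.$$

*Proof:* Divide $[0,1]^{n+1}$ into $Q=q^{n+1}$ equal cubes. In cube $i$, place a rescaled copy $h_i$ of a fixed smooth bump, with height $c_0q^{-s}$. Let $h=\sum_i\theta_ih_i$ with independent uniform signs $\theta_i$. For small $c_0$, condition 2) holds. Condition 1) holds if $2c_0\le M\lambda^n$, because $\psi_t$ does not depend on $x$ for $t>n$.

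Take $q=\lceil(4c_0^2N/\sigma^2)^{1/(2s+n+1)}\rceil$. By the chain rule, the Kullback–Leibler divergence caused by reversing $\theta_i$ is

$$2\sigma^{-2}\sum_k\mathbf E_\theta h_i(x(k),u(k))^2 .$$

The sum of these divergences over $i$ is at most $2Nc_0^2q^{-2s}/\sigma^2\le Q/2$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances average at most $1/2$. As in Assouad's lemma [21], any estimate of the signs therefore makes at least $Q/4$ errors on average.

Estimate each sign by whichever of $\pm h_i$ is closer to $\hat F$ on the pasts ending in cube $i$. Each wrong sign contributes at least $\|h_i\|^2=c_1q^{-2s}/Q$ to the squared error. □

*Example 3:* In the *noisy parity problem*, a vector $\theta\in\{0,1\}^m$ is to be recovered from independent samples $(\beta,(-1)^{\langle\theta,\beta\rangle}e)$. Here $\beta$ is uniform and $e$ is an independent sign with mean $1/2$. The algorithm of [6] takes time $2^{O(m/\log m)}$. The assumption that time $2^{O(\sqrt m)}$ does not suffice is used in cryptography [22].

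Noisy parities have been embedded in hidden Markov models before [18]. We embed them in smooth contractions. Algorithms below read polynomially many digits of their data.

*Theorem IV.2:* For each integer $s\ge1$ there is $L$ with the following property. Consider output-error systems on $X=[0,1]^3$ with $x(1)=0$ and standard Gaussian $v$. Require that $f$ be a $3/4$-contraction in $x$, and that the partial derivatives of $f,h$ up to order $s$ be bounded by $L$. Let both the experimental and the test input be iid uniform.

Suppose a polynomial time algorithm returns a model, evaluable in polynomial time, with error at most $CN^{-c}$ for all these systems, where $c>0$. Then the noisy parity problem can be solved with probability at least $2/3$ in time $2^{O(\sqrt m)}$.

*Proof:* By padding, assume $m=\ell^2$ with $\ell$ large. Write $\theta=(\theta_1,\dots,\theta_\ell)$ in blocks of $\ell$ bits.

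Call $[0,1/4]$ the *reset interval*. Divide $[1/2,1]$ into $2^\ell$ equal parts, call their middle halves *data intervals*, and label these by $\{0,1\}^\ell$. The *core* of a reset or data interval is its middle half. Choose smooth $[0,1]$-valued functions as follows.

- $\alpha$ is zero on the reset interval and one on $[1/2,1]$.
- $\phi$ is supported in $(1/2,2)$, and $\phi(1)=1$.
- $\vartheta$ is zero on the cores and one outside the reset and data intervals.
- $\chi_j$ is zero on the reset interval, and equals $\langle\theta_j,\beta\rangle\bmod2$ on the data interval labeled $\beta$.

The first two functions are fixed. The others can be chosen with $i$th derivatives $O(2^{i\ell})$. With $\varepsilon=2^{-2s\ell}$, define

$$\begin{aligned}
x_1^+&=\tfrac12\alpha(u)x_1+1-\alpha(u),\\
x_2^+&=\tfrac12\alpha(u)x_2+\varepsilon\vartheta(u),\\
x_3^+&=\tfrac12\alpha(u)x_3+\varepsilon\sum_{j=1}^\ell2^{-j}\phi(2^{j-1}x_1)\chi_j(u),\\
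h&=a\cos(\pi2^\ell x_3/\varepsilon),\qquad a=\varepsilon^{2s}\phi(2^\ell x_1)\,\phi(1+2^\ell x_2/\varepsilon).
\end{aligned}$$

The cube is invariant. Up to order $s$, the terms of $f$ containing $\varepsilon$ have derivatives $O(\ell2^{s\ell}\varepsilon)$, and $h$ has derivatives $O(2^{s\ell}\varepsilon^s)$. Both bounds tend to zero, so the system belongs to the class.

The amplitude $a(k)$ is determined by the input and does not depend on $\theta$. Suppose $a(k)\ne0$. Let $j$ be the number of consecutive inputs in data intervals immediately before time $k$. Then $x_1(k)=2^{-j}x_1(k-j)>2^{-\ell-1}$, so $j\le\ell$ and $k-j>1$.

The input $u(k-j-1)$ must lie in the reset interval, since otherwise $x_2(k)\ge2^{-\ell}\varepsilon$ and $a(k)=0$. Hence $x_1(k)=2^{-j}$, which forces $j=\ell$. The reset sets $x_3$ to zero, and the $i$th data input then contributes $\varepsilon2^{-\ell}\chi_i$ to $x_3(k)$. Consequently,

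$$y(k)=a(k)(-1)^{\langle\theta,\beta\rangle}+v(k),$$

where $\beta$ lists the labels of these $\ell$ inputs.

We now simulate a record. First decide, independently and with the correct probabilities, whether each input lies in the reset interval, in a data interval, or elsewhere. Blocks consisting of a reset followed by $\ell$ data inputs are disjoint. Use a fresh parity sample for the labels of each such block, and draw everything else uniformly. The resulting input is iid uniform.

If $a(k)=0$, output a standard Gaussian. Otherwise draw $Z=|a(k)+v|$, and give it a random sign whose conditional mean is $2\tanh(a(k)Z)$ times the noisy parity. Averaging over $e$ gives $(-1)^{\langle\theta,\beta\rangle}\tanh(a(k)Z)$. This is exactly the conditional mean of the sign of $y(k)$ given its modulus. The construction is possible whenever $a(k)Z\le1/2$. Since $a(k)\le2^{-4\ell}$, its total failure probability tends to zero for $N=2^{O(\ell)}$.

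Run the algorithm on this record. With probability at least $0.9-o(1)$, its integrated squared error is at most $10CN^{-c}$. Consider the test pasts whose $\ell+1$ symbols before the last lie in the reset core and then in data cores. They have probability $8^{-\ell-1}$, and on them $F=\varepsilon^{2s}(-1)^{\langle\theta,\beta\rangle}$ with uniform $\beta$. Conditionally on this set, the sign of $\hat F$ is wrong with probability at most

$$10C\,8^{\ell+1}\varepsilon^{-4s}N^{-c}.$$

This is below $2^{-\ell}$ for some $N=2^{O(\ell)}$.

For each bit of $\theta$, evaluate the sign at a random $\beta$ and at $\beta$ with that bit reversed. These comparisons recover $\theta$, except with probability at most $2\ell^22^{-\ell}$. The total time is $2^{O(\ell)}$. □

By Lemma II.1, Theorem III.2 applies to the same class. Under the hardness assumption, it is therefore the choice of input that makes these systems tractable.

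## V. Discussion

Several questions remain.

- The logarithmic factor and the running time have not been optimized. The bounds concern asymptotic rates and are not informative at practical sample sizes.
- With substantial process noise, there is a gap between the dimension $2n+1$ in Theorem III.2 and the dimension $n+1$ in Theorem IV.1. Replaying an input then reproduces a distribution of states rather than a single state.
- For $s>1$, the optimal rate uses a search whose degree grows with $n$ and $s$. We do not know whether a fixed degree suffices.
- The estimate is a finite memory simulation model. It avoids the choice of order and bandwidth raised in [4], but it neither estimates the order nor returns a minimal realization.
- The error is averaged over an iid test input. No uniform guarantee over all input sequences is claimed.

## VI. Concluding Remarks

For bounded output-error systems, exponential forgetting and Hölder smoothness suffice for identification in polynomial time at the minimax rate, up to logarithms, when the error is measured under an iid test input. The input has to be designed, and for $s>1$ the order and smoothness have to be bounded in advance. Under these conditions, hiding the state does not change the exponent of the rate. We are not aware of an earlier efficient method that attains this exponent for general nonlinear state-space systems.
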